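# Mamba Can Track Drifting Features In-Context up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Huang and Suzuki showed that Mamba's gate lets it learn the feature of a single-index model in context. Their analysis makes forgetting negligible. We determine how far this mechanism extends when forgetting is unavoidable: the feature drifts on the unit sphere of $\mathbb R^r$, with a correlation time of $\alpha r$ tokens.

For an even link, let $\lambda$ be the variance of $\mathbb E[\langle\beta,x\rangle^2\mid y]$. When $\alpha\lambda>1$, finitely many gated heads with an eigenvector readout track the feature. When $\alpha\lambda<1$, no learner beats the constant predictor at any context length. We prove this lower bound unconditionally for $\lambda\ge2\sqrt3-2$, which covers noisy phase retrieval, and give a low-degree counterpart for every even link.

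We also find the exact limit of a single gated matrix. Over arbitrary bounded gates and forgetting schedules, the best threshold for its top eigenvector is $\alpha\lambda=4/3$. The factor $4/3$ is the same for every link, and there is no such loss for a fixed feature.

## 1 Introduction

A selective state space model such as Mamba (Gu and Dao, 2024) decides how strongly to write each token and how quickly to forget earlier ones. Oh et al. (2025) explained the first operation in in-context learning (ICL). The gate transforms the labels, and a quadratic embedding then exposes the feature $\beta$ of any polynomial single-index target. For even links they obtain near-optimal prediction error from $\tilde O(r^6)$ context examples, where $r$ is the intrinsic dimension.

Their gate bias is chosen so that essentially nothing is forgotten, and they leave the interaction between forgetting and feature learning open. That interaction matters once the feature changes along the prompt. Old examples then become misleading, while recent examples may be too few to reveal anything. This raises the following question.

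> *How fast can a feature move before test-time feature learning becomes impossible, and can a gated recurrence reach that limit?*

### 1.1 Summary of Contributions

- **A lower bound for all learners.** Below an explicit correlation time, the query label is asymptotically independent of the entire prompt, however long the prompt is (Theorem 3.1).
- **A matching Mamba construction.** Finitely many heads with exponential forgetting track the feature whenever the correlation time is a constant factor above $r/\lambda$ (Theorem 3.2). The two bounds coincide for $\lambda\ge2\sqrt3-2$. For the other even links we prove a matching low-degree bound (Proposition 3.4).
- **The exact cost of a single state.** The top eigenvector of one gated matrix can track the feature above correlation time $4r/(3\lambda)$, and cannot below it (Theorem 3.3).

### 1.2 Related Works

**In-Context Feature Learning and Forgetting.** Oko et al. (2024), Nishikawa et al. (2025) and Oh et al. (2025) study single-index prompts whose feature is fixed within a prompt. Qin et al. (2026) analyze gated linear attention with a global forgetting factor on non-stationary regression prompts. We study even links, where the feature is invisible to first moments and a phase transition appears.

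**Thresholds for a Fixed Feature.** Lu and Li (2020) found the phase transition of label-weighted covariance matrices. Mondelli and Montanari (2019) showed that the best weighting succeeds from about $r/\lambda$ examples, and they gave second-moment lower bounds. Theirs is the closest earlier work. We borrow its weights of the form $u/(1+u)$ and its use of the overlap between two copies of the feature. Kovačević et al. (2025) and Defilippis et al. (2025) extend the spectral analysis to multi-index models, the latter with matrix-valued weights.

**Time-Varying Signals.** Ghasemian et al. (2016) derived a threshold for evolving communities by the cavity method. Dall'Amico et al. (2020) proposed a spectral method that couples time slices, and our multi-head readout follows the same idea. We are not aware of an earlier sharp threshold for a drifting single-index model.

## 2 Problem Setting

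**Notation.** Limits are taken as $r\to\infty$, with the link and $\alpha$ fixed. For matrices, $\|\cdot\|$ is the operator norm. We write $\mathrm{He}_l$ for the Hermite polynomials and $h_l=\mathrm{He}_l/\sqrt{l!}$.

### 2.1 Data Distribution for In-Context Learning

We work in the $r$ intrinsic coordinates. The learner is therefore given the feature index set that Oh et al. recover by pretraining.

**Definition 2.1 (Drifting Single-Index Prompt).** Fix an even polynomial $g_*$ with Gaussian mean $0$ and variance $1$, a noise level $\tau\ge0$, and $\alpha>0$. Let $(\beta(s))_{s\ge0}$ be stationary Brownian motion on the unit sphere of $\mathbb R^r$, with generator $\Delta/(\alpha(r-1))$. Token $j\in\{0,\dots,N\}$ has *age* $s_j=j/r$, and
$$x_j\sim\mathcal N(0,I_r),\qquad y_j=g_*(\langle\beta(s_j),x_j\rangle)+\nu_j,\qquad \nu_j\sim\mathrm{Unif}\{\pm\tau\}.$$
The inputs, the noises and the path are independent. The learner reads the context $\mathcal C=((x_j,y_j))_{j=N,\dots,1}$ and the query $x_0$, and predicts $y_0$.

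The first two spherical harmonics have eigenvalues $r-1$ and $2r$. It follows that
$$\mathbb E\langle\beta(s),\beta(s')\rangle=K(s,s'):=e^{-|s-s'|/\alpha},\qquad \operatorname{Var}\langle\beta(s),\beta(s')\rangle\to0. \tag{1}$$

A possibly randomized unit vector $\hat\beta$, computed from $\mathcal C$, *tracks the feature* if
$$\liminf_r\ \mathbb E\langle\hat\beta,\beta(0)\rangle^2>0.$$
We measure prediction by squared error. The constant predictor has risk $1+\tau^2$.

### 2.2 Prediction Model Architecture

**Gated Heads.** A head has a bounded label gate $\psi$ and a forgetting rate $\mu>0$. It starts from $S=0$ and applies the update $S\leftarrow e^{-\mu/r}(S+\psi(y)xx^\top/r)$. Its final state is
$$S=\frac1r\sum_{j=1}^Ne^{-\mu s_j}\psi(y_j)\,x_jx_j^\top .$$
This corresponds to the quadratic part of the state of Oh et al., with forgetting switched on.

**Readout.** Given heads $S_1,\dots,S_H$ and symmetric $q\times q$ matrices $W_1,\dots,W_H$, take a top unit eigenvector of $\sum_hW_h\otimes S_h$. Write it as $(v_1,\dots,v_q)$ with $v_i\in\mathbb R^r$. Output $\hat\beta=v_i/\|v_i\|$ with probability $\|v_i\|^2$.

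**A Single State.** When $q=1$, the readout uses one matrix of the form
$$M_T=\frac1r\sum_{j=1}^NT(s_j,y_j)\,x_jx_j^\top .$$
Our lower bound for this case allows much more than combinations of heads. A *profile* is any measurable $T$ that satisfies $|T(s,y)|\le Ce^{-s/C}$ for some $C$ and is continuous in $s$, uniformly in $y$. It is *nondegenerate* if
$$\int_0^\infty\mathbb P(T(s,y)\ne0)\,ds>1,$$
that is, if more than $r$ tokens carry weight. Every nonzero linear combination of heads has such a profile.

**Remark 2.2.** In Oh et al., the forget factor depends on the label. Suppose it equals $1-\mu(y_j)/r$, with $\mu$ bounded above and away from zero. By the law of large numbers, the accumulated factor at age $s$ is $e^{-s\mathbb E\mu}+o(1)$. The state then differs from that of a head by $o(1)$ in operator norm, and our proofs tolerate such errors.

## 3 Drift Creates a Sharp Threshold for Test-Time Feature Learning

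### 3.1 Preliminaries

For $z\sim\mathcal N(0,1)$ and $y=g_*(z)+\nu$, define
$$\zeta(y)=\mathbb E[z^2-1\mid y],\qquad \lambda=\mathbb E[\zeta(y)^2]\le2 .$$
An even polynomial has generative exponent two (Lee et al., 2024, Proposition 6), so $\lambda>0$. By Cauchy–Schwarz,
$$\lambda\ge\frac{\mathbb E[g_*(z)\mathrm{He}_2(z)]^2}{1+\tau^2}. \tag{2}$$

### 3.2 Main Result

**Theorem 3.1 (All learners).** Let $\Lambda=\max\{\lambda,\,2\sqrt3-2\}$ and suppose $\alpha\Lambda<1$. There is a constant $C$ such that, for all large $r$ and **every** context length $N$, the mutual information satisfies
$$I(y_0;\,x_0,\mathcal C)\le C/r .$$
Consequently, every predictor has risk at least $1+\tau^2-Cr^{-1/4}$, and every estimate has $\mathbb E\langle\hat\beta,\beta(0)\rangle^2\le Cr^{-1/4}$.

**Theorem 3.2 (Finitely many heads).** Suppose $\alpha\lambda>1$ and $N/r\to\infty$. There are finitely many heads and readout matrices, independent of $r$, whose output tracks the feature. Moreover, a fixed polynomial of $\langle\hat\beta,x_0\rangle$ has risk at most $1+\tau^2-c$ for some $c>0$ and all large $r$.

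**Theorem 3.3 (One matrix).** Suppose $N/r\to\infty$.

- (a) If $\alpha\lambda<4/3$, then for every nondegenerate profile $T$, any top unit eigenvector $v$ of $M_T$ satisfies $\langle v,\beta(0)\rangle\to0$ in probability.
- (b) If $\alpha\lambda>4/3$, then the top eigenvector of some fixed linear combination of heads tracks the feature.

Let $\mathbb P_n$ be the law of $n$ consecutive examples. Let $\mathbb Q_n$ make all their inputs and labels independent, with the same marginals. The next result is the standard low-degree evidence of hardness (Kunisky et al., 2019).

**Proposition 3.4 (Every even link).** Suppose $\alpha\lambda<1$, $n=O(r)$ and $D=o(r)$. There is a constant $C$ such that
$$(\mathbb E_{\mathbb P_n}F)^2\le C\,\mathbb E_{\mathbb Q_n}F^2$$
for every polynomial $F$ of degree at most $D$ in the inputs, with arbitrary square-integrable dependence on the labels.

**Table 1.** Thresholds for nontrivial correlation with the feature.

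| Learner | Fixed feature: number of examples | Drifting feature: correlation time |
|---|---|---|
| Top eigenvector of one matrix | $r/\lambda$ (Mondelli and Montanari) | $4r/(3\lambda)$, sharp |
| Finitely many heads | $r/\lambda$ suffices | $r/\lambda$ suffices |
| Any learner, $\lambda\ge2\sqrt3-2$ | — | $r/\lambda$, sharp |

**Optimality of Gated Recurrences.** By (2), Theorems 3.1 and 3.2 match for $g_*=\mathrm{He}_2/\sqrt2$ whenever $\tau\le0.6$. Without noise, the critical correlation time is $r/2$ tokens. Below it, no amount of depth, memory, pretraining or context helps. Above it, one recurrent layer retains enough information.

**The Cost of a Single State.** For $1<\alpha\lambda<4/3$, a joint readout of several heads succeeds, although the top eigenvector of every nonzero linear combination of them fails. The profile that we construct for part (b) approximates
$$T(s,y)=\frac{w(s)\zeta(y)}{1+w(s)\zeta(y)},\qquad w(s)\propto\operatorname{sech}^2\!\Big(\frac{s-s_*}{\alpha}\Big),$$
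with $s_*$ large. It is not a product of a gate and a decay, and it down-weights the newest examples.

**The Role of Even Links.** A non-even polynomial link has no such threshold. It admits a bounded $\psi$ with $\mathbb E[\psi(y)z]\ne0$. The vector $r^{-1}\sum_je^{-s_j}\psi(y_j)x_j$ then has bounded norm, and its inner product with $\beta(0)$ tends to $\mathbb E[\psi(y)z]\,\alpha/(1+\alpha)$.

## 4 Proof Overview

### 4.1 The Lower Bound for All Learners

The second moment of the likelihood ratio is a product along the overlap of two independent feature paths. This overlap is a reversible Markov chain. A Hardy-type inequality shows that the cost of keeping it away from zero exceeds the likelihood gained there. The divergence from independence therefore grows by $O(1/r)$ per token. By stationarity, this rate bounds the information about one label even in an arbitrarily long context (Appendix B).

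### 4.2 The Spectrum of a Gated State

Freezing the feature on short time blocks changes the state only slightly. A Schur complement then separates the finitely many feature directions from the bulk (Appendix C). Given a weight $w(s)$ and unit vectors $k_s\in\mathbb R^q$, the outcome is governed by two integral kernels:
$$\text{noise: }\ \lambda\,w(s)w(s')\langle k_s,k_{s'}\rangle^2,\qquad \text{signal: }\ \lambda\sqrt{w(s)w(s')}\,\langle k_s,k_{s'}\rangle K(s,s').$$
Tracking is possible when the first has norm below one and the second has norm above one.

With many heads we can arrange $\langle k_s,k_{s'}\rangle\approx K(s,s')$. The threshold then comes from $\int K(s,0)^2ds=\alpha$. A single matrix forces $k_s\equiv1$, and a sharp Gagliardo–Nirenberg inequality replaces $\alpha$ by $3\alpha/4$ (Appendix D).

## 5 Conclusion

We located the fastest drift that the gating mechanism of Oh et al. can follow, and the exact loss from merging the context into one matrix.

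Our results have three limitations. First, the constructions use an eigenvector readout in place of their MLP, and we do not analyze training. Second, the thresholds concern nontrivial correlation, not vanishing error. Third, for $\lambda<2\sqrt3-2$ and $1/\Lambda\le\alpha<1/\lambda$, we prove only the low-degree bound. Whether inefficient learners succeed in that range remains open.

## Appendix A. Proof Preliminaries

For random quantities, $o(1)$ means convergence to zero in probability. "With high probability" means with probability tending to one.

### A.1 The Geometry of the Drift

Let $\mathcal K=H^1(\mathbb R)$, with norm
$$\|f\|_{\mathcal K}^2=\frac\alpha2\int f'^2+\frac1{2\alpha}\int f^2 .$$
The functions $e_s=K(\cdot,s)$ satisfy $\langle f,e_s\rangle_{\mathcal K}=f(s)$. In particular, $\langle e_s,e_{s'}\rangle_{\mathcal K}=K(s,s')$. The first inequality below is classical (Sz.-Nagy, 1941).

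**Lemma A.1.** If $\|f\|_{\mathcal K}=1$, then
$$\int f^4\le\frac{3\alpha}4,\qquad \delta\sum_{b\in\mathbb Z}f(b\delta)^4\le\frac{3\alpha}4+4\delta\quad\text{for all }\delta>0 .$$

*Proof.* For the first bound, rescale to $\alpha=1$ and let $L=\max f^2$. Since $|f|$ rises from $0$ to $\sqrt L$ and returns to $0$,
$$2-\frac1L\int f^4=\int f'^2+\int f^2\Big(1-\frac{f^2}L\Big)\ge2\int|ff'|\sqrt{1-f^2/L}\ \ge\ \frac{4L}3 .$$
Thus $\int f^4\le2L-4L^2/3\le3/4$.

For general $\alpha$, the Riemann sum differs from the integral by at most
$$\delta\int|(f^4)'|\le4\delta\|f\|_\infty^2\|f\|_2\|f'\|_2\le4\delta .\qquad∎$$

### A.2 Freezing the Feature

For a symmetric $q\times q$ weight $W(s,y)$, write
$$M_W=\frac1r\sum_{j\le N}W(s_j,y_j)\otimes x_jx_j^\top .$$
Fix $A$ and $\delta$ with $A/\delta\in\mathb{N}$. For $0\le b<A/\delta$, *block* $b$ consists of the tokens with $b\delta<s_j\le(b+1)\delta$. In the *frozen prompt*, every token of block $b$ uses the feature $\beta(b\delta)$.

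**Lemma A.2.**

- (a) If $\|W(s,y)-W'(s,y)\|\le u(s)$ with $u$ nonincreasing, then $\mathbb E\|M_W-M_{W'}\|\le C\sum_{i\ge0}u(i)$.
- (b) Let $W=T(s,y)k_sk_s^\top$, with $\|k_s\|=1$, $T$ bounded, and $T=0$ for $s>A$. Let $\bar M_W$ be the corresponding matrix for the frozen prompt. The two prompts can be coupled, with the same path, so that $\mathbb E\|M_W-\bar M_W\|\le C\sqrt\delta$. Here $C$ depends only on $A$, $\alpha$ and $\sup|T|$.

*Proof.* (a) The difference lies between $\pm I_q\otimes r^{-1}\sum_ju(s_j)x_jx_j^\top$. The $r$ tokens in any unit interval of ages satisfy $\mathbb E\|r^{-1}\sum x_jx_j^\top\|\le C$. Sum over these intervals.

(b) For $j$ in block $b$, let $O_j$ be the plane rotation taking $\beta(s_j)$ to $\beta(b\delta)$. The inputs $\bar x_j=O_jx_j$, with the original labels, form a frozen prompt. By (1),
$$\mathbb E\|\bar x_j-x_j\|^2=2\,\mathbb E\|\beta(s_j)-\beta(b\delta)\|^2\le4\delta/\alpha .$$
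Consider the two matrices with columns $k_{s_j}\otimes x_j/\sqrt r$ and $k_{s_j}\otimes\bar x_j/\sqrt r$, for $s_j\le A$. Their squared Frobenius distance has mean at most $4A\delta/\alpha$. Their squared operator norms have mean $O(1+A)$. Cauchy–Schwarz gives the claim. ∎

## Appendix B. The Lower Bound for All Learners

### B.1 The Overlap Chain

Let $\beta,\beta'$ be independent feature paths, and put $m_j=\langle\beta(s_j),\beta'(s_j)\rangle$. On functions of the overlap, the Laplacian in either argument acts as $(1-m^2)\partial_m^2-(r-1)m\partial_m$.

Hence $(m_j)$ is a stationary Markov chain, with law $\pi(dm)\propto(1-m^2)^{(r-3)/2}dm$ and transition operator $P=e^{-X}$. The operator $X$ is nonnegative and self-adjoint on $L^2(\pi)$. It is diagonalized by the Gegenbauer polynomials and satisfies
$$\langle\varphi,X\psi\rangle=\kappa\int(1-m^2)\varphi'\psi'\,d\pi,\qquad \kappa=\frac2{\alpha r(r-1)} .$$

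**Lemma B.1.** Fix $0\le a<1/(2\alpha)$. Let $F$ be a bounded function with
$$1\le F(m)\le1+\frac{am^2+a^2m^4/2}{1-m^2}.$$
For $r\ge r_0(a,\alpha)$ and every $n$,
$$\mathbb E\prod_{j=1}^nF(m_j)\le(1+C/r)^n,$$
where $C$ depends only on $\alpha$.

*Proof.* Put $V(m)=m^2/(1-m^2)$, and let $\varphi$ be a polynomial. Integration by parts gives
$$\int m(\varphi^2)'\,d\pi=\int\big((r-3)V-1\big)\varphi^2\,d\pi .$$
Use this identity to expand
$$\int(1-m^2)\Big(\varphi'-\frac{r-3}2\,\frac{m\varphi}{1-m^2}\Big)^2d\pi\ge0 .$$
The result is
$$\int(1-m^2)\varphi'^2\,d\pi\ge\int\Big(\frac{(r-3)^2}4V-\frac{r-3}2\Big)\varphi^2\,d\pi .$$
Since $\kappa(r-3)^2/4\to1/(2\alpha)>a$, for large $r$ we obtain
$$\langle\varphi,X\varphi\rangle\ge\int(aV-C/r)\varphi^2\,d\pi. \tag{3}$$

Next, the identity $\varphi'\,(m^2\varphi)'=((m\varphi)')^2-\varphi^2$ implies
$$\langle X\varphi,m^2\varphi\rangle\ge\langle m\varphi,X(m\varphi)\rangle-\kappa\|\varphi\|^2 .$$
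Apply (3) to $m\varphi$ and use $m^2\le V$. This gives
$$\|X\varphi\|^2\ge2a\langle X\varphi,m^2\varphi\rangle-a^2\|m^2\varphi\|^2\ge\int(a^2m^2V-C/r)\varphi^2\,d\pi. \tag{4}$$

Since $e^X\succeq1+X+X^2/2$ and $F\ge1$, inequalities (3) and (4) yield
$$\langle\varphi,e^X\varphi\rangle\ge(1-C/r)\int F\varphi^2\,d\pi .$$
Take $\varphi=P^{1/2}\psi$ with $\psi$ a polynomial. By density, $\|P^{1/2}FP^{1/2}\|\le(1-C/r)^{-1}$. Finally,
$$\mathbb E\prod_{j=1}^nF(m_j)=\big\langle1,(P^{1/2}FP^{1/2})^n1\big\rangle .\qquad∎$$

### B.2 Proof of Theorem 3.1

Let $\zeta_l(y)=\mathbb E[h_l(z)\mid y]$ and $c_l=\mathbb E\zeta_l^2\le1$. Then $c_0=1$ and $c_2=\lambda/2$. Since the link is even, $c_l=0$ for odd $l$.

**Divergence.** Fix $\vartheta\in(0,1)$. Replace every input $x$ by $\vartheta x+\sqrt{1-\vartheta^2}\,x'$, where $x'$ is a fresh standard Gaussian. This leaves $\mathbb Q_n$ unchanged. By Mehler's formula, a smoothed example with feature $\beta$ has likelihood ratio
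$$\sum_l\vartheta^l\zeta_l(y)h_l(\langle\beta,x\rangle).$$
The likelihood ratio of $n$ smoothed examples therefore has second moment $\mathbb E\prod_jF(m_j)$, where $F(m)=\sum_lc_l\vartheta^{2l}m^l$. This function is bounded. With $a=\Lambda/2$,
$$1\le F(m)\le1+am^2+\frac{m^4}{1-m^2}=1+\frac{am^2+(1-a)m^4}{1-m^2}.$$
Since $a\ge\sqrt3-1$, we have $1-a\le a^2/2$, so Lemma B.1 applies.

The Kullback–Leibler divergence is at most the logarithm of the second moment. It is also lower semicontinuous under weak convergence. Letting $\vartheta\uparrow1$ gives
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le Cn/r\qquad\text{for every }n .$$

**A single query.** Let $I_i$ denote $I(y_0;x_0,\mathcal C)$ at context length $i$. A new input is independent of the past. The chain rule and stationarity thus give
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)=\sum_{i<n}I_i .$$
The sequence $I_i$ is nondecreasing, so $(n-N)I_N\le Cn/r$. Letting $n\to\infty$ proves $I_N\le C/r$.

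**Consequences.** Let $\mathbb E'$ denote expectation after replacing $y_0$ by an independent copy. By the Pinsker and Cauchy–Schwarz inequalities, every statistic $U$ satisfies
$$|\mathbb EU-\mathbb E'U|\le Cr^{-1/4}(\mathbb EU^2+\mathbb E'U^2)^{1/2}.$$

First take $U=y_0\bar y$, where $\bar y=\mathbb E[y_0\mid x_0,\mathcal C]$. Both second moments are at most $\mathbb Ey_0^4$. Also $\mathbb EU=\mathbb E\bar y^2$ and $\mathbb E'U=0$. The optimal risk is $1+\tau^2-\mathbb E\bar y^2$, which proves the risk bound.

Next take $U=\operatorname{sign}(\zeta(y_0))\,\mathrm{He}_2(\langle\hat\beta,x_0\rangle)$. Then $\mathbb E'U=0$ and $\mathbb EU=\mathbb E|\zeta|\cdot\mathbb E\langle\hat\beta,\beta(0)\rangle^2$. This proves the overlap bound. ∎

### B.3 Proof of Proposition 3.4

The labels are independent of the feature path. Expanding in Hermite tensors shows that the best constant in the proposition is
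$$\mathbb E\sum_{l_1+\dots+l_n\le D}\ \prod_{j=1}^nc_{l_j}m_j^{l_j}.$$
Every summand lies in $[0,1]$. Choose $a\in(\lambda/2,\,1/(2\alpha))$, and then $\epsilon>0$ with $\lambda/2+\epsilon^2/(1-\epsilon^2)\le a$.

If every $|m_j|\le\epsilon$, the sum is at most $\prod_j(1+am_j^2)$. This product has mean $O(1)$ by Lemma B.1.

The complementary event has probability at most $2ne^{-\epsilon^2r/2}$. The sum has only $\binom{n+D}D=e^{o(r)}$ terms, so this event contributes $o(1)$. ∎

## Appendix C. The Spectrum of a Gated State

We work with a frozen prompt. Give block $b$ a unit vector $k_b\in\mathbb R^q$, and split its label space into finitely many cells of positive probability. A *type* $\ell$ is a pair consisting of a block $b$ and one of its cells. It carries a weight $T_\ell\in\mathbb R$ and the quantities
$$p_\ell=\delta\,\mathbb P(y\in\text{cell}),\qquad \bar\zeta_\ell=\mathbb E[\zeta(y)\mid y\in\text{cell}],\qquad k_\ell=k_b,\qquad e_\ell=e_{b\delta}.$$
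A token $j$ inherits $T_j$ and $k_j$ from its type. We study
$$\bar M=\frac1r\sum_jT_j\,k_jk_j^\top\otimes x_jx_j^\top .$$

Let $\mathcal S$ be the span of the features $\beta(b\delta)$. Applying Gram–Schmidt to both families identifies $\mathcal S$ with $\operatorname{span}\{e_{b\delta}\}$. By (1), $\beta(b\delta)$ becomes $e_{b\delta}+o(1)$. The vector $\beta(0)$ becomes exactly $e_0$.

Write $x_j=(\xi_j,\tilde x_j)\in\mathcal S\oplus\mathcal S^\perp$. Given the path, the labels and all the $\xi_j$, the $\tilde x_j$ are independent standard Gaussians. The law of large numbers gives
$$\frac{\#\{j\text{ of type }\ell\}}r\to p_\ell,\qquad \frac1r\sum_{j\text{ of type }\ell}\xi_j\xi_j^\top\to p_\ell(I+\bar\zeta_\ell e_\ell e_\ell^\top). \tag{5}$$

Set $u_j=k_j\otimes\xi_j/\sqrt r$ and $a_j=k_j\otimes\tilde x_j/\sqrt r$. The *bulk* and its top eigenvalue are
$$M^\perp=\sum_jT_ja_ja_j^\top,\qquad \theta=\lambda_{\max}(M^\perp).$$
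Call a $q\times q$ matrix $\Gamma\succ0$ *feasible* if $T_\ell k_\ell^\top\Gamma k_\ell<1$ for all $\ell$. For feasible $\Gamma$, define
$$\gamma_\ell(\Gamma)=\frac{T_\ell}{1-T_\ell k_\ell^\top\Gamma k_\ell},\qquad \Phi(\Gamma)=\Gamma^{-1}+\sum_\ell p_\ell\gamma_\ell(\Gamma)\,k_\ell k_\ell^\top .$$

### C.1 The Edge of the Bulk

The following bound has the form of the variational formula of Lehner (1999).

**Lemma C.1.** For every fixed feasible $\Gamma$, we have $\theta\le\lambda_{\max}(\Phi(\Gamma))+o(1)$.

*Proof.* We use this case of the theorem of Gordon (1985). Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays. Suppose their covariances agree within each row $i$, and the covariances of $X$ are at least those of $Y$ across rows. Then, for any constants $d_{ij}$ and $t$,
$$\mathbb P\big(\max_i\min_j(X_{ij}+d_{ij})\le t\big)\ge\mathbb P\big(\max_i\min_j(Y_{ij}+d_{ij})\le t\big).$$
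The statement extends to continuous processes on compact index sets by discretization.

Discard the types with $T_\ell=0$. View a unit vector $v\in\mathbb R^q\otimes\mathcal S^\perp$ as a matrix with $q$ rows, and put $v_\ell=v^\top k_\ell$. Let $G_\ell$ have as rows the $\tilde x_j$ of type $\ell$. Then
$$\theta=\max_v\ \max_{(t_\ell):\,T_\ell>0}\ \min_{(t_\ell):\,T_\ell<0}\ \sum_\ell\Big(\frac2{\sqrt r}t_\ell^\top G_\ell v_\ell-\frac{\|t_\ell\|^2}{T_\ell}\Big).$$
With high probability, the value is unchanged when each $t_\ell$ is restricted to a sufficiently large ball of constant radius.

Take independent standard Gaussian scalars $\sigma_\ell$ and vectors $\mathbf g_\ell,\mathbf h_\ell$, and compare
$$X=\sum_\ell\big(t_\ell^\top G_\ell v_\ell+\sigma_\ell\|t_\ell\|\|v_\ell\|\big),\qquad Y=\sum_\ell\big(\|t_\ell\|\mathbf g_\ell^\top v_\ell+\|v_\ell\|\mathbf h_\ell^\top t_\ell\big).$$
The difference of their covariances is
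$$\sum_\ell\big(\|t_\ell\|\|t_\ell'\|-\langle t_\ell,t_\ell'\rangle\big)\big(\|v_\ell\|\|v_\ell'\|-\langle v_\ell,v_\ell'\rangle\big).$$
It is nonnegative, and it vanishes when $v=v'$. The terms containing $\sigma_\ell$ are $o(1)$ after division by $\sqrt r$. It therefore suffices to bound the max–min with $2Y/\sqrt r$ as its Gaussian part.

Let $D=\sum_\ell\|t_\ell\|k_\ell\mathbf g_\ell^\top/\sqrt r$. The vectors $\mathbf g_\ell/\sqrt r$ are asymptotically orthonormal. Hence, uniformly over the index set,
$$2\langle v,D\rangle\le\langle v,\Gamma^{-1}v\rangle+\langle D,\Gamma D\rangle=\langle v,\Gamma^{-1}v\rangle+\sum_\ell\|t_\ell\|^2k_\ell^\top\Gamma k_\ell+o(1).$$
After this substitution, the terms involving $t_\ell$ are
$$\frac2{\sqrt r}\|v_\ell\|\mathbf h_\ell^\top t_\ell-\frac{\|t_\ell\|^2}{\gamma_\ell}.$$
The sign of $\gamma_\ell$ is that of $T_\ell$. The required extremum is therefore $\gamma_\ell\|v_\ell\|^2\|\mathbf h_\ell\|^2/r$, and it is attained inside the ball. Since $\|\mathbf h_\ell\|^2/r\to p_\ell$, the total is $\langle v,\Phi(\Gamma)v\rangle+o(1)$. ∎

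### C.2 The Resolvent Outside the Bulk

Let $G(\omega)=(\omega-M^\perp)^{-1}$, viewed as a $q\times q$ array of blocks. Define the $q\times q$ matrix $\Gamma(\omega)$ by $\Gamma(\omega)_{ii'}=r^{-1}\operatorname{tr}G(\omega)_{ii'}$. Let $\Sigma(\omega)$ be the Schur complement of $\omega-\bar M$ on $\mathbb R^q\otimes\mathcal S$.

**Lemma C.2.** Fix $\epsilon>0$. With high probability, $\Gamma=\Gamma(\omega)$ is feasible for all real $\omega\in[\theta+\epsilon,\,1/\epsilon]$. Uniformly on this interval,
$$\Phi(\Gamma)=\omega I+o(1), \tag{6}$$
$$\Sigma(\omega)=\Gamma^{-1}\otimes I-\sum_\ell p_\ell\gamma_\ell(\Gamma)\bar\zeta_\ell\,(k_\ell\otimes e_\ell)(k_\ell\otimes e_\ell)^\top+o(1). \tag{7}$$

*Proof.* We follow the leave-one-out method of Silverstein and Bai (1995). With high probability, the matrix with columns $a_j$ has norm $O(1)$, and
$$\sum_j\|u_j\|^2=O(1),\qquad \max_j\|u_j\|^2=O(r^{-1}\log r).$$

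**Nonreal $\omega$.** Fix $\omega$ with positive imaginary part. Let $G_j$ be the resolvent with token $j$ removed, and put $\kappa_j=1+T_ja_j^\top Ga_j$. The Sherman–Morrison formula gives
$$Ga_j=\kappa_jG_ja_j,\qquad \kappa_j(1-T_ja_j^\top G_ja_j)=1 .$$
The matrix $G_j$ is bounded and independent of $\tilde x_j$, and $G-G_j$ has rank at most one. Concentration of Gaussian quadratic forms and a union bound give
$$r^{-1}\tilde x_j^\top(G_j)_{ii'}\tilde x_j=\Gamma_{ii'}+o(1)$$
uniformly in $j$. Therefore
$$\max_j\big|\kappa_j(1-T_jk_j^\top\Gamma k_j)-1\big|=o(1). \tag{8}$$
Taking normalized block traces in $\omega G=I+\sum_jT_j\kappa_jG_ja_ja_j^\top$ yields
$$\Gamma\Big(\omega I-\frac1r\sum_jT_j\kappa_jk_jk_j^\top\Big)=I+o(1). \tag{9}$$

By definition of the Schur complement,
$$\Sigma=\omega I-\sum_jT_j\kappa_ju_ju_j^\top-\sum_{i\ne j}T_iT_j(a_i^\top Ga_j)\,u_iu_j^\top .$$
Multiplying the $\tilde x_j$ by independent random signs preserves their law and leaves $G$ unchanged. Averaged over these signs, the squared Frobenius norm of the last sum is at most
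$$C\max_j\|u_j\|^4\sum_{i,j}|a_i^\top Ga_j|^2=O(r^{-1}\log^2r).$$
Hence
$$\Sigma=\omega I-\sum_jT_j\kappa_ju_ju_j^\top+o(1). \tag{10}$$

**Real $\omega$.** On bounded sets with $\operatorname{Re}\omega\ge\theta+\epsilon/2$, the errors in (8)–(10) are Lipschitz in $\omega$, with a constant independent of $r$. Apply the three estimates on a finite grid with imaginary part $\eta$ and spacing $\eta$. Then let $\eta\downarrow0$. This proves them uniformly on the stated real interval.

On that interval $G\succ0$, the $\kappa_j$ are bounded, and $\Gamma\succeq cI$. If $T_j\ge0$, then $\kappa_j\ge1$, so (8) bounds $1-T_jk_j^\top\Gamma k_j$ below by a positive constant. If $T_j<0$, this quantity is at least one. Thus $\Gamma$ is feasible, and $T_j\kappa_j=\gamma_\ell(\Gamma)+o(1)$ for tokens of type $\ell$.

Substituting into (9) proves (6). Combining (5), (6) and (10) proves (7). ∎

## Appendix D. Tracking Thresholds

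### D.1 Proof of Theorem 3.3(a)

We show that adding a fixed multiple of $\beta(0)\beta(0)^\top$ does not raise the top eigenvalue asymptotically.

Fix a small $\epsilon>0$. Truncate $T$ at a large age $A$, approximate it uniformly by a function of finitely many types, and freeze the feature. By Lemma A.2, we can arrange $\mathbb E\|M_T-\bar M\|\le\epsilon^2$.

For all sufficiently fine approximations there are positive constants $t_0,c_0,c_1$, independent of $\epsilon$, such that
$$\sum_{\ell:\,|T_\ell|\ge t_0}p_\ell\ge1+c_0,\qquad \sqrt{\lambda(3\alpha/4+4\delta)}\le1-c_1 . \tag{11}$$
The first inequality follows from nondegeneracy, and the second from $\alpha\lambda<4/3$.

**A constraint from the bulk.** Here $q=1$. Put $\Gamma=\Gamma(\theta+\epsilon)$ and $\Gamma'=\Gamma(\theta+2\epsilon)$, so that $\Gamma>\Gamma'>0$. Subtracting the two instances of (6) gives
$$\epsilon+o(1)=(\Gamma-\Gamma')\Big(\frac1{\Gamma\Gamma'}-\sum_\ell p_\ell\gamma_\ell(\Gamma)\gamma_\ell(\Gamma')\Big).$$
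With high probability, the second factor is therefore positive. The quantity $\Gamma\gamma_\ell(\Gamma)$ has the sign of $T_\ell$, and its absolute value increases with $\Gamma$. Thus $\tilde T_\ell:=\Gamma'\gamma_\ell(\Gamma')$ satisfies
$$\sum_\ell p_\ell\tilde T_\ell^2<1. \tag{12}$$
We also have $|\tilde T_\ell|\ge\Gamma'|T_\ell|/(1+\Gamma'|T_\ell|)$. Together, (11) and (12) then force $\Gamma'\le\Gamma_{\max}$, where $\Gamma_{\max}$ depends only on $t_0$ and $c_0$.

**The feature directions.** For a unit vector $f\in\mathcal K$, we have
$$\sum_\ell p_\ell\tilde T_\ell\bar\zeta_\ell\langle f,e_\ell\rangle^2\le\Big(\sum_\ell p_\ell\bar\zeta_\ell^2\langle f,e_\ell\rangle^4\Big)^{1/2}\le\Big(\lambda\delta\sum_bf(b\delta)^4\Big)^{1/2}\le1-c_1 .$$
The first step uses Cauchy–Schwarz and (12). The second uses Jensen's inequality within each block. The third uses Lemma A.1 and (11).

By (7), with high probability,
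$$\Sigma(\theta+2\epsilon)\succeq\eta I,\qquad \eta:=c_1/(2\Gamma_{\max}).$$
Since $\beta(0)\in\mathcal S$, the Schur complement criterion gives
$$\lambda_{\max}\big(\bar M+\eta\,\beta(0)\beta(0)^\top\big)\le\theta+2\epsilon\le\lambda_{\max}(\bar M)+2\epsilon .$$

Hence, with probability at least $1-\epsilon-o(1)$, every top unit eigenvector $v$ of $M_T$ satisfies
$$\eta\langle v,\beta(0)\rangle^2\le\lambda_{\max}\big(M_T+\eta\,\beta(0)\beta(0)^\top\big)-\lambda_{\max}(M_T)\le4\epsilon .$$
The constant $\eta$ does not depend on $\epsilon$, so the claim follows. ∎

### D.2 A Sufficient Condition for Tracking

Let $\phi(y)$ be the conditional expectation of $\zeta(y)$ on a finite partition of the label space. Then
$$\phi\ge-1,\qquad \mathbb E\phi=0,\qquad \lambda':=\mathbb E\phi^2=\mathbb E[\phi\zeta].$$
Refining the partition brings $\lambda'$ arbitrarily close to $\lambda$.

Let $w:[0,\infty)\to[0,1)$ be continuous and supported in $[0,A]$. Let $(k_s)_{s\in[0,A]}$ be a continuous family of unit vectors in $\mathbb R^q$, with $\langle k_s,k_{s'}\rangle\ge0$. Define
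$$\mathsf N(Y)=\lambda'\int w(s)^2(k_s^\top Yk_s)\,k_sk_s^\top\,ds,\qquad \mathsf S=\lambda'\int w(s)(k_s\otimes e_s)(k_s\otimes e_s)^\top ds .$$
The operator $\mathsf N$ acts on symmetric matrices with the Frobenius norm, and $\mathsf S$ acts on $\mathbb R^q\otimes\mathcal K$. Their norms equal those of the two kernels in Section 4.2, with $\lambda'$ in place of $\lambda$.

**Proposition D.1.** If $\|\mathsf N\|<1<\|\mathsf S\|$, then finitely many heads with $q\times q$ readout matrices track the feature.

*Proof.*

**Step 1: rescaling.** Let $\mathsf S_0$ be the compression of $\mathsf S$ to $\mathbb R^q\otimes e_0^\perp$. In its kernel, $K(s,s')$ is replaced by $K(s,s')-e^{-(s+s')/\alpha}$. On $[0,A]^2$, this lies between $0$ and $(1-e^{-2A/\alpha})K(s,s')$.

Both kernels are nonnegative, so $\|\mathsf S_0\|<\|\mathsf S\|$. After multiplying $w$ by a constant at most one, we may assume
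$$\|\mathsf N\|<1,\qquad \|\mathsf S_0\|<1<\|\mathsf S\|. \tag{13}$$

Use the weight
$$W(s,y)=\frac{w(s)\phi(y)}{1+w(s)\phi(y)}\,k_sk_s^\top .$$
Form $\bar M$ by freezing $w$, $k$ and the feature at the left endpoint of each block. The Riemann sums $\mathsf N^\delta,\mathsf S^\delta,\mathsf S_0^\delta$ converge in norm as $\delta\downarrow0$. For small $\delta$ they satisfy (13) with fixed margins. The constants below are independent of $\delta$.

**Step 2: the bulk lies below one.** Replace $w$ by $tw$, where $t\in[0,1]$, and write $\tilde T_\ell=t\,w(b\delta)\phi$ on type $\ell$. Direct substitution gives
$$\gamma_\ell(I+Y)=\frac{\tilde T_\ell}{1-\tilde T_\ell\,k_\ell^\top Yk_\ell}.$$
The matrix $I+Y$ is feasible for small $Y$. Since $\mathbb E\phi=0$,
$$\Phi_t(I+Y)=I-Y+t^2\mathsf N^\delta(Y)+O(\|Y\|^2), \tag{14}$$
uniformly in $t$ and $\delta$.

Choose $Y=2c_0(1-t^2\mathsf N^\delta)^{-1}(I)$, with $c_0>0$ small. Then $\Phi_t(I+Y)=(1-2c_0)I+O(c_0^2)$. For each fixed $t$, Lemma C.1 gives $\theta\le1-c_0$ with high probability.

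**Step 3: the resolvent at one.** Let $\Gamma_t$ be $\Gamma(1)$ for the weight $tw$. By (6), $\Phi_t(\Gamma_t)=I+o(1)$. By (14) and $\|\mathsf N^\delta\|<1$, there is a fixed $\epsilon_1>0$ such that
$$\|\Gamma_t-I\|\le\epsilon_1\quad\text{implies}\quad\Gamma_t=I+o(1).$$

The weights are Lipschitz in $t$, because $1+tw\phi\ge1-\max w>0$. On any fixed finite grid of values of $t$, Step 2 and the resolvent identity thus give $\|\Gamma_t-\Gamma_{t'}\|\le C|t-t'|$. The constant $C$ does not depend on the grid.

We have $\Gamma_0=I+o(1)$. Induction along a sufficiently fine grid yields $\Gamma_1=I+o(1)$. Equation (7) becomes
$$\Sigma(1)=I-\mathsf S^\delta+o(1). \tag{15}$$

**Step 4: an outlier that needs the current feature.** With high probability, $\|\bar M\|\le C_1$. By (13) and (15), there is a unit vector $f\in\mathbb R^q\otimes\mathcal S$ with $f^\top\Sigma(1)f\le-\epsilon_2$, for a fixed $\epsilon_2>0$.

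Extend $f$ by the bulk component that minimizes the quadratic form of $I-\bar M$. That component has norm at most $C_1/c_0$, and the minimum equals $f^\top\Sigma(1)f$. Thus
$$\lambda_{\max}(\bar M)\ge1+c_2,\qquad c_2=\frac{\epsilon_2}{1+C_1^2/c_0^2}.$$

In contrast, the compression of $I-\bar M$ to $\mathbb R^q\otimes\beta(0)^\perp$ has Schur complement $I-\mathsf S_0^\delta+o(1)\succ0$. The compression of $\bar M$ therefore has all eigenvalues at most one.

**Step 5: realization by heads.** Fix a cell of the label partition. On it, $e^sW(s,y)$ is a continuous function of $e^{-s}\in[0,1]$. By the Weierstrass theorem, for every $\epsilon>0$ there is a finite sum
$$W'(s,y)=\sum_{h\ge1}\ \sum_{\text{cells }J}e^{-hs}\,\mathbf 1[y\in J]\,W_{h,J}$$
with symmetric coefficients and $\|W-W'\|\le\epsilon e^{-s}$. The matrix $M_{W'}$ is a readout of finitely many heads.

Choose $\epsilon$ and $\delta$ small. By Lemma A.2, $\|M_{W'}-\bar M\|\le c_2/4$ with probability at least $1/2$.

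Let $v$ be a top unit eigenvector of $M_{W'}$, and let $v^0$ be its component in $\mathbb R^q\otimes\beta(0)$. With probability at least $1/2-o(1)$, Step 4 gives
$$1+\tfrac34c_2\le v^\top M_{W'}v\le1+\tfrac14c_2+3(C_1+c_2)\|v^0\| .$$
Hence $\|v^0\|\ge c_2/(6(C_1+c_2))$ on this event. Finally, $\mathbb E\langle\hat\beta,\beta(0)\rangle^2=\mathbb E\|v^0\|^2$. ∎

### D.3 Proof of Theorem 3.3(b)

Choose $\phi$ with $\alpha\lambda'>4/3$, and take $q=1$. On the whole real line, put
$$f(s)=\operatorname{sech}(s/\alpha),\qquad w=w_0f^2 .$$
Then $\int f^4=4\alpha/3$ and $\|f\|_{\mathcal K}^2=4/3$. Consequently,
$$\|\mathsf N\|=\tfrac43\alpha\lambda'w_0^2,\qquad \|\mathsf S\|\ge\frac{\lambda'\int wf^2}{\|f\|_{\mathcal K}^2}=\alpha\lambda'w_0 .$$
For $w_0$ slightly larger than $1/(\alpha\lambda')$, we have $w_0<1$ and $\|\mathsf N\|<1<\|\mathsf S\|$.

These strict inequalities survive a sufficiently wide continuous cutoff of $w$. Translating the support into $[0,\infty)$ changes neither norm. Proposition D.1 now applies. ∎

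### D.4 Proof of Theorem 3.2

Choose $\phi$ with $\alpha\lambda'>1$. Then choose $w_0<1$ such that
$$\alpha\lambda'w_0^2<1<\alpha\lambda'w_0 .$$
Let $w=w_0$ on $[0,A-1]$, decreasing linearly to zero at $A$.

First consider the infinite-dimensional choice $k_s=e_s$. Both kernels are then weighted copies of $K^2$, and $\int K(s,s')^2ds'=\alpha$. Schur's test gives $\|\mathsf N\|\le\alpha\lambda'w_0^2<1$. Testing the signal kernel on the indicator of $[0,A-1]$ gives
$$\liminf_{A\to\infty}\|\mathsf S\|\ge\alpha\lambda'w_0>1 .$$
Fix $A$ large enough that $\|\mathsf S\|>1$.

The curve $(e_s)_{s\in[0,A]}$ is compact. Projecting it onto a suitable finite-dimensional subspace and normalizing gives unit vectors $k_s\in\mathbb R^q$, with $\langle k_s,k_{s'}\rangle$ uniformly as close to $K(s,s')$ as we wish. For a close enough approximation, these inner products are positive and $\|\mathsf N\|<1<\|\mathsf S\|$ still holds. Proposition D.1 proves tracking.

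For prediction, choose an even $p\ge2$ with $H_p:=\mathbb E[g_*(z)\mathrm{He}_p(z)]\ne0$. The predictor $t\,\mathrm{He}_p(\langle\hat\beta,x_0\rangle)$ has risk
$$1+\tau^2-2tH_p\,\mathbb E\langle\hat\beta,\beta(0)\rangle^p+t^2p!\,.$$
By Jensen's inequality and tracking, the expectation stays bounded away from zero. A small fixed $t$ with the sign of $H_p$ gives the claimed risk. ∎
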